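\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}_\ell}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cDb}{\overline{\mathcal{D}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}

\begin{document}

\title{PRODUCTS OF MULTIINFORMATION FUNCTIONS:\\ LINEARITY AND THE CHARACTERISTIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashimura, Sei, Takemura and Tanaka showed that the product of two extreme
standardized supermodular functions on disjoint sets is again extreme.
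In this paper we study when a product of standardized supermodular functions
comes from finite-valued random variables. We prove the following results:
i) the product of two multiinformation functions need not be a limit of
multiinformation functions, even if both factors are extreme and linear (over
fields of different characteristics),
ii) for each prime $p$, the functions whose product with one fixed function is
a multiinformation function generate exactly the cone of $\FF_p$-linear functions,
iii) the products of a function with all $\FF_p$-linear functions are limits of
multiinformation functions if and only if its polymatroid has an almost entropic
tensor product with the projective plane over $\FF_p$, and
iv) in that case the polymatroid satisfies every inequality that can be derived
by means of common informations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The method of imsets of Studen\'y \cite{studeny} rests on the supermodularity of
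the multiinformation function of a probability measure. It replaces the set of
multiinformation functions by the polyhedral cone of standardized supermodular
functions. From four variables on, this cone is larger than the closure of that
set \cite{zy}. Hence, for any construction of supermodular functions, it is a
basic question whether it has a probabilistic counterpart. Sums, marginals and
conditioning preserve the closure of the set of multiinformation functions
\cite{mc}. Kaced \cite{kaced} showed that reflection, which corresponds to
polymatroid duality, does not.

Kashimura, Sei, Takemura and Tanaka \cite{kstt} constructed extreme rays of the
cone by the product
\begin{equation}
\label{eq:product}
(m\otimes\nu)(S\cup T)=m(S)\,\nu(T),\qquad S\subseteq A,\ T\subseteq B,
\end{equation}
of functions on disjoint sets $A$ and $B$. If both factors come from linear codes
over the same field, then so does the product. We show that for general
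distributions the product has no probabilistic counterpart, even in the limit.
The reason is that a probabilistic realization of $m\otimes\nu$, for suitable
linear $\nu$, forces $m$ to behave like a linear function in the characteristic
of $\nu$.

For exact realizations by finite-valued variables, $m$ has to be a non-negative
combination of linear functions, and one fixed $\nu$ for each characteristic is
enough to force this (Theorem \ref{thm:exact}). For limits of realizations, our
main result (Theorem \ref{thm:main}) identifies the functions that can be
multiplied by all $\FF_p$-linear functions. They are those whose polymatroid has
an almost entropic tensor product with the projective plane over $\FF_p$. Such a
polymatroid satisfies Ingleton's inequality \cite{ingleton}, all other
inequalities obtained from common informations \cite{hrsv,dfz}, and inequalities
that depend on $p$. We do not decide whether it is always a limit of multiples of
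linear polymatroids; see Remark \ref{rem:open}.

The closest earlier work concerns the tensor product of matroids
\cite{lovasz,lasvergnas}, which lives on the Cartesian product of the ground
sets and need not exist. B\'erczi et al.\ \cite{coupling} and Padr\'o
\cite{padro} showed that its existence, with the uniform matroid $U_{2,3}$ as one
factor, implies Ingleton's inequality and the existence of common informations.
B\'erczi et al.\ \cite{skew} related iterated tensor products to representability
over skew fields and to the characteristic. In contrast, the product
\eqref{eq:product} always exists as a supermodular function, so that the Shannon
inequalities put no restriction on its factors. The main new step here is to
recover a tensor product from a probabilistic realization of \eqref{eq:product}
and to show that it is nearly non-degenerate. We also use the extraction of
common information of Makarychev et al.\ \cite{mmrv}, and geometric ideas of
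Mat\'u\v{s} \cite{matus} and Yashfe \cite{yashfe}. A different connection between
entropy and rank was found by Chen \cite{chen}, who showed that the almost
entropic cones and the linear rank cones have the same rational linear images up
to closure.

We proceed as follows. Section \ref{sec:basic} collects the facts that we need on
multiinformation and almost entropic polymatroids. In Section \ref{sec:repeated}
we study products with repeated variables and obtain a first counterexample.
Exact realizations are treated in Section \ref{sec:exact}. Section
\ref{sec:tensor} develops almost entropic tensor products, and Section
\ref{sec:limits} contains the main theorem and its consequences.

\section{Basic facts on multiinformation and almost entropic polymatroids}
\label{sec:basic}

We write $ST$ for $S\cup T$ and $i$ for $\{i\}$. Let $\cK(N)$ be the cone of
\emph{standardized} supermodular functions on the subsets of a finite set $N$,
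that is, those which vanish for $|S|\le1$. They are non-negative and
non-decreasing. A generator of an extreme ray of $\cK(N)$ is called
\emph{skeletal}. If $m\in\cK(A)$ and $\nu\in\cK(B)$, then
$m\otimes\nu\in\cK(AB)$, and $m\otimes\nu$ is skeletal when $m$ and $\nu$ are
(Proposition 4.3 of \cite{kstt}).

A \emph{polymatroid} is a non-decreasing submodular function $h$ with
$h(\emptyset)=0$. Its \emph{multiinformation} is the function
$S\mapsto\sum_{i\in S}h(i)-h(S)$, which belongs to $\cK(N)$. Conversely, each
$m\in\cK(N)$ is the multiinformation of the polymatroid
\[
\rho_m(S)=\sum_{i\in S}\bigl(m(N)-m(N\setminus i)\bigr)-m(S).
\]
If $m$ is the multiinformation of a matroid without coloops, then $\rho_m$ is its
rank function. The rank function of a connected matroid with at least two elements
spans an extreme ray of the cone of polymatroids \cite{nguyen}. Since
$m\mapsto\rho_m$ is linear and injective, its multiinformation is skeletal.

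All random variables are finite-valued and logarithms are to base $2$.
A polymatroid is \emph{entropic} if it is the joint entropy function of random
variables, and \emph{almost entropic} if it is a limit of entropic ones. Let
$\cD(N)$ be the set of multiinformation functions of random variables indexed by
$N$, and let $\cDb(N)$ be its closure. We often omit $N$.

Let $p$ be a prime. We call $m\in\cK(N)$ \emph{$p$-linear} if it is the
multiinformation of $S\mapsto\dim\sum_{i\in S}V_i$ for some subspaces $V_i$ of a
finite-dimensional space over $\FF_p$. Then $(\log p)\,m\in\cD$, as one sees by
restricting a uniformly random linear form to each $V_i$. An equivalent condition
on $m\in\cK(N)$ is that
\begin{equation}
\label{eq:intersection}
m(S)=\dim\bigcap_{i\notin S}K_i
\end{equation}
for subspaces $K_i$ of a space $W$, the empty intersection being $W$. Indeed,
given the $V_i$, take for $W$ the kernel of $\bigoplus V_i\to\sum V_i$ and for
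$K_i$ the vectors of $W$ with zero $i$th component. Given the $K_i$, take for
$V_i$ the image of $W/K_i$ in the cokernel of $W\to\bigoplus W/K_i$. The
subspaces $K_i\otimes W'$ and $W\otimes K'_j$ of $W\otimes W'$ show that products
of $p$-linear functions are $p$-linear.

We use the notation $h(a\mid b)$ and $I(a;b\mid c)$ and the word ``independent''
for arbitrary polymatroids. We say that $b$ \emph{determines} $a$ if
$h(a\mid b)=0$, and that $a,b$ are \emph{equivalent} if they determine each other.
By submodularity and monotonicity,
\begin{equation}
\label{eq:double}
h(z\mid c)\le h(z\mid ac)+h(z\mid bc)+I(a;b\mid c).
\end{equation}
An element $z$ that is determined by $a$ and by $b$ is a \emph{common
information} of $a$ and $b$ if $h(z)=I(a;b)$, or equivalently if
$I(a;b\mid z)=0$. By \eqref{eq:double}, it then determines everything that is
determined both by $a$ and by $b$.

We use the following known facts.
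\begin{enumerate}
\item[(A1)] Almost entropic polymatroids form a closed convex cone. The class is
closed under restriction, under adjoining a set of elements as a new element, and
under conditioning \cite{mc}.
\item[(A2)] (Tightening \cite{mc}.) If $h$ is almost entropic on $N$ and
$i\in N$, then $h$ remains almost entropic when $h(i\mid N\setminus i)$ is
subtracted from its values at all sets containing $i$.
\item[(A3)] (Copy lemma \cite{zy,dfzcopy}.) If $h$ is almost entropic on $N$ and
$C,Z\subseteq N$, then $h$ has an almost entropic extension by a set $Z'$, such
that the restrictions to $(C,Z)$ and $(C,Z')$ agree and $I(Z';N\mid C)=0$.
We call $Z'$ a \emph{copy of $Z$ over $C$}.
\end{enumerate}
Tightening at every element turns a polymatroid with multiinformation $m$ into
$\rho_m$. Hence $m\in\cDb$ if and only if $\rho_m$ is almost entropic, and $\cDb$
is a convex cone.

The next lemma is a known form of the extraction result of \cite{mmrv}; see also
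\cite{yashfe,bfp}.

\begin{lemma}
\label{lem:triple}
Let $h$ be almost entropic and let $a,b,c$ be sets with
$I(a;b\mid c)=I(a;c\mid b)=I(b;c\mid a)=0$. Then $h$ has an almost entropic
extension by a common information of $a$ and $b$. If $h$ is entropic, the
extension can be taken entropic.
\end{lemma}

\begin{proof}
By the chain rule, $I(c;ab)=I(c;a)=I(c;b)=I(a;b)$. Adjoin a copy of $c$ over $ab$
as a single element $z$, and tighten at $z$. This does not change the mutual
information between $z$ and a set of old elements. Thus $h(z)=I(c;ab)$,
$I(z;a)=I(c;a)$ and $I(z;b)=I(c;b)$, so that $z$ is a common information.

For random variables, the double Markov lemma (Problem 16.25 of \cite{ck}) gives
a variable $z$ which is a function of $a$ and a function of $b$, with
$I(c;ab\mid z)=0$. Then $h(z)\ge I(c;ab)=I(a;b)\ge h(z)$.
\end{proof}

\section{Products with repeated variables}
\label{sec:repeated}

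Let $M$ be a loopless matroid on $J$ with rank function $r$, and let $k\ge3$.
Replace each element of $M$ by $k$ parallel elements. The multiinformation of the
resulting matroid on $B=J\times\{1,\dots,k\}$ is
\[
\nu_{M,k}(T)=|T|-r(\bar T),
\]
where $\bar T$ is the projection of $T$ to $J$. For $|J|=1$ this is
$\nu_k(T)=\max(|T|-1,0)$, the multiinformation of $k$ equal fair bits.

Let $m\in\cK(A)$, and let $h$ be an almost entropic polymatroid with
multiinformation $m\otimes\nu_{M,k}$. Denote its elements by $X_i$, $i\in A$, and
$Y_{j,l}$, $(j,l)\in B$. Then
\begin{equation}
\label{eq:h}
h(X_SY_T)=\sum_{i\in S}h(X_i)+\sum_{y\in T}h(Y_y)-m(S)\,\nu_{M,k}(T).
\end{equation}
In particular the $X_i$ together with any one $Y_{j,l}$ are independent. The
variables $Y_{j,1},\dots,Y_{j,k}$ are also independent, but they share an amount
$m(S)$ of information once $X_S$ is known. We first give a name to the shared
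part.

\begin{lemma}
\label{lem:extract}
There is an almost entropic extension of $h$, entropic if $h$ is, by elements
$Z_{S,j}$ $(S\subseteq A,\ j\in J)$ with the following properties.
\begin{enumerate}
\item[(1)] $Z_{S,j}$ determines $X_S$ and is determined by $X_SY_{j,l}$ for every
$l$. Moreover $h(Z_{S,j})=h(X_S)+m(S)$ and $I(Y_{j,1};Y_{j,2}\mid Z_{S,j})=0$.
\item[(2)] If $S\subseteq S'$, then $Z_{S',j}$ determines $Z_{S,j}$.
\item[(3)] If $T$ is independent in $M$, then the families
$(Z_{S,j})_{S\subseteq A}$, $j\in T$, are independent given $X_A$.
\item[(4)] If $j$ is in the closure of $T$ in $M$, then
$Z_{S,T}=(Z_{S,t})_{t\in T}$ determines $Z_{S,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:h}, the three sets $X_SY_{j,l}$, $l=1,2,3$, satisfy the hypothesis
of Lemma \ref{lem:triple}, and the first two have mutual information
$h(X_S)+m(S)$. Let $Z_{S,j}$ be their common information. Since
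$I(Y_{j,1};Y_{j,2}\mid X_SY_{j,l})=0$, property (1) follows from
\eqref{eq:double}. Property (2) holds because $Z_{S,j}$ is determined by
$X_{S'}Y_{j,1}$ and by $X_{S'}Y_{j,2}$. If $T$ is independent, then the $X_i$ and
the $Y_{j,1}$, $j\in T$, are independent, which gives (3).

For (4) we may assume that $T$ is independent and $j\notin T$. The set $Z_{S,T}$
is determined by $X_SY_{T\times\{l\}}$ for $l=1,2$. It has entropy
$h(X_S)+|T|m(S)$, which is the mutual information of these two sets. Hence it is
their common information. Both sets determine $Z_{S,j}$ by \eqref{eq:double},
because
\[
I(Y_{j,1};Y_{j,2}\mid X_SY_{T\times\{l\}})=m(S)\bigl(r(Tj)-r(T)\bigr)=0 .
\qedhere
\]
\end{proof}

Fix $j$, and let $\sigma$ be the polymatroid of the elements $Z_{S,j}$,
$S\subseteq A$, conditioned on $X_A$. We write $[S]$ for its element $Z_{S,j}$.
Since $Y_{j,1}$ and the $X_i$ are independent, (1) gives
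\[
\sigma([S_1][S_2])=h(Z_{S_1,j}Z_{S_2,j})-h(X_{S_1S_2}).
\]
Therefore $\sigma([S])=m(S)$. For given $S_1,S_2$ put
\[
S_0=S_1\cap S_2,\qquad Z_i=Z_{S_i,j},\qquad m_i=m(S_i),\qquad Y_l=Y_{j,l}.
\]
Then, by (1) and (2),
\begin{equation}
\label{eq:delta}
\sigma([S_1][S_2])=m_1+m_2-m_0-\delta,\qquad
\text{where }\ \delta=I(Z_1;Z_2\mid Z_0)\ge0 .
\end{equation}
Nested variables with entropies $m(S)$ exist for every monotone $m$, so $\sigma$
says something about $m$ only if $\delta$ is small. The following lemma is the
key to our results.

\begin{lemma}
\label{lem:key}
If $h(Y_l)=\gamma$ for all $l$, then $\delta\le\gamma/k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:extract} and \eqref{eq:delta}, for every $l$,
\begin{equation}
\label{eq:conditional}
h(Y_l\mid Z_i)=\gamma-m_i\quad(i=0,1,2),\qquad
h(Y_l\mid Z_1Z_2)=\gamma-m_1-m_2+m_0+\delta .
\end{equation}
Also $h(Y_1\cdots Y_k\mid Z_0)=k(\gamma-m_0)$ by \eqref{eq:h}, so the $Y_l$ are
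independent given $Z_0$.

Let $U$ be a copy of $Y_1$ over $Z_0Z_1Z_2$. It satisfies \eqref{eq:conditional}
in place of $Y_l$, and it is independent of each $Y_l$ given $Z_1Z_2$. Since each
of $Z_1,Z_2$ determines $Z_0$, we obtain
\begin{align*}
0&\le I(Z_1;Z_2\mid Z_0UY_l)\\
&=\delta+h(UY_l\mid Z_1)+h(UY_l\mid Z_2)-h(UY_l\mid Z_0)-h(UY_l\mid Z_1Z_2)\\
&\le\delta+2(\gamma-m_1)+2(\gamma-m_2)-2(\gamma-m_0)+I(U;Y_l\mid Z_0)\\
&\qquad-2(\gamma-m_1-m_2+m_0+\delta)\\
&=I(U;Y_l\mid Z_0)-\delta .
\end{align*}
Summing over $l$ and using the conditional independence of the $Y_l$ gives
\[
k\delta\le I(U;Y_1\cdots Y_k\mid Z_0)\le h(U)=\gamma .\qedhere
\]
\end{proof}

If $m\otimes\nu_{M,k}\in\cDb$, we can take $h=\rho_{m\otimes\nu_{M,k}}$, for which
$h(Y_{j,l})=m(A)$. In the resulting polymatroid $\sigma$, the element $[S']$
determines $[S]$ for $S\subseteq S'$, and
\begin{equation}
\label{eq:sigma}
\sigma([S])=m(S),\qquad
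0\le I([S_1];[S_2])-m(S_1\cap S_2)\le\varepsilon:=m(A)/k .
\end{equation}

The case $|J|=1$ already gives a strong restriction. For $A=abcd$, Ingleton's
inequality for $\rho_m$ reads $\langle m,u_{\mathrm{Ing}}\rangle\ge0$, where
\[
u_{\mathrm{Ing}}=u_{\tri abc}+u_{\tri abd}+u_{\tri cd\emptyset}
-u_{\tri ab\emptyset}
\]
and $\langle m,u_{\tri STC}\rangle=m(STC)+m(C)-m(SC)-m(TC)$.

\begin{theorem}
\label{thm:ingleton}
Let $A=abcd$, $m\in\cK(A)$ and $k\ge3$. If $m\otimes\nu_k\in\cDb$, then
$\langle m,u_{\mathrm{Ing}}\rangle\ge-3m(A)/k$.
\end{theorem}

\begin{proof}
By \eqref{eq:sigma},
\begin{align*}
m(abc)+m(abd)-m(ab)&\ge\sigma([abc][abd])\ge\sigma([ac][ad][bc][bd])\\
&\ge\sigma([ac][ad])+\sigma([bc][bd])-I([acd];[bcd])\\
&\ge m(ac)+m(ad)+m(bc)+m(bd)-m(cd)-3\varepsilon .\qedhere
\end{align*}
\end{proof}

\begin{example}
\label{ex:atoms}
Let $c,d$ be independent fair bits, $a=\min(c,d)$ and $b=\max(c,d)$, and let $m$
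be their multiinformation function. Write $\eta=0.81127\ldots$ for the entropy of
$a$. Then $m(A)=2\eta$ and
\[
\langle m,u_{\mathrm{Ing}}\rangle=-I(a;b)=\tfrac32-2\eta<-0.1225,
\]
while $3m(A)/40<0.1217$. Hence $m\in\cD$ and $\nu_{40}\in\cD$, but
$m\otimes\nu_{40}\notin\cDb$.
\end{example}

\section{Structure of exact products with a projective plane}
\label{sec:exact}

From now on $M$ is the projective plane over $\FF_p$, and we write $\nu_{p,k}$
for $\nu_{M,k}$. This function is $p$-linear and skeletal. In this section $k=3$,
so that $|B|=3(p^2+p+1)$ whatever the size of $A$. We first show that for actual
random variables there is no error term in \eqref{eq:delta}.

\begin{lemma}
\label{lem:exact-delta}
If the extension in Lemma \ref{lem:extract} is entropic, then $\delta=0$.
\end{lemma}

\begin{proof}
Condition throughout on a value of $Z_0$. Put $P=X_{S_1\setminus S_0}$ and
$Q=X_{S_2\setminus S_0}$. For $l=1,2$, the variables $P,Q,Y_l$ are independent,
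and $Z_1=\alpha_l(P,Y_l)$, $Z_2=\beta_l(Q,Y_l)$ for some functions
$\alpha_l,\beta_l$. Let $\pi_{PQ}$ be the law of $(Z_1,Z_2)$ given $(P,Q)$. Its
marginals $\pi_P$ and $\pi_Q$ depend only on $P$ and on $Q$, respectively.

The law $\mu$ of $(Y_1,Y_2)$ is a product measure. As $Y_1$ and $Y_2$ are also
independent given $Z_1$, their law given $P$ has density
\[
\phi_P(y_1,y_2)=\sum_z
\frac{1_{\{\alpha_1(P,y_1)=z\}}\,1_{\{\alpha_2(P,y_2)=z\}}}{\pi_P(z)}
\]
with respect to $\mu$, where $z$ runs over the support of $\pi_P$. Define
$\phi_Q$ in the same way. Then
\begin{equation}
\label{eq:chi}
\int\phi_P\,\phi_Q\,d\mu
=\sum_{z,z'}\frac{\pi_{PQ}(z,z')^2}{\pi_P(z)\,\pi_Q(z')}\ge1
\end{equation}
by the Cauchy--Schwarz inequality, with equality only if $\pi_{PQ}$ is the
product of its marginals. Both $\phi_P$ and $\phi_Q$ have expectation $1$ at each
point, and $P,Q$ are independent. So the left-hand side of \eqref{eq:chi} has
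expectation $1$, and equality always holds. Hence $(P,Z_1)$ and $(Q,Z_2)$ are
independent.
\end{proof}

The next lemma is a coordinatization argument of the kind used by Mat\'u\v{s}
\cite{matus}. We include a proof for completeness.

\begin{lemma}
\label{lem:group}
Let random variables $Z_v$ be indexed by the points of the projective plane over
$\FF_p$. Suppose that independent points give independent variables, and that
each set of points determines the points in its span. Then the ranges of
$x=Z_{100}$ and $y=Z_{010}$ can be identified with a vector space $G$ over
$\FF_p$, so that $x,y$ are uniform and $Z_{110}$ is equivalent to $x+y$.
\end{lemma}

\begin{proof}
Three collinear variables are pairwise independent and any two determine the
third. Comparing the three product expressions for the probability of a triple
of values shows that they are uniform on sets of equal size. Hence so are all
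the $Z_v$.

Put $z=Z_{001}$, write $Z_{111}=F(x,y,z)$, and let $G$ be the range of $F$. The
function $F$ is bijective in each argument. Fix an outcome and label the values
of $x,y,z,F$ at it by $0$. Label the other values of $x,y,z$ by elements of $G$
so that $F(u,0,0)=F(0,u,0)=F(0,0,u)=u$. Define $x+y=F(x,y,0)$.

The variable $Z_{110}$ is a function of $(x,y)$, and given $z$ it is equivalent
to $F$. Thus it is equivalent to $x+y$, and $F(x,y,z)$ depends only on
$(F(x,y,0),z)$. The same holds with the arguments permuted. It follows that
\[
F(u,v,0)=F(u,0,v)=F(0,u,v)=F(v,u,0),\qquad F(x,y,z)=(x+y)+z=x+(y+z).
\]
So $G$ is an abelian group, and $Z_{101},Z_{011}$ are equivalent to $x+z,y+z$.

Suppose that $Z_{(1,n,0)}$ is equivalent to $x+ny$. Then $Z_{(1,n+1,1)}$ is a
function of $(x+ny,y+z)$ and a function of $(x+z,y)$. The kernels of these two
maps generate the kernel of $x+(n+1)y+z$. Since $Z_{(1,n+1,1)}$ takes $|G|$
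values, it is equivalent to this sum. Next, $Z_{(1,n+1,0)}$ is a function of
$(x,y)$ and of $(x+(n+1)y+z,z)$, so it is equivalent to $x+(n+1)y$. By induction
$x+py$ is equivalent to $x$, and therefore $pG=0$.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $m\in\cK(A)$. If $m\otimes\nu_{p,3}\in\cD$, then $m$ is a non-negative
combination of $p$-linear functions. Conversely, if $m/\log p$ is $p$-linear,
then $m\otimes\nu_{p,3}\in\cD$. Hence the set $\{m: m\otimes\nu_{p,3}\in\cD\}$
and the set of $p$-linear functions generate the same convex cone.
\end{theorem}

\begin{proof}
The converse holds because products of $p$-linear functions are $p$-linear. For
the first statement, take the random variables of Lemma \ref{lem:extract} and
condition on a value $\xi$ of $X_A$. The variables $Z_{A,j}$ satisfy the
hypotheses of Lemma \ref{lem:group}, which gives a vector space $G$.

For $S\subseteq A$, the variables $Z_{S,100},Z_{S,010},Z_{S,110}$ have the form
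$\phi_1(x),\phi_2(y),\phi_3(x+y)$, and any two determine the third. If
$\phi_1(x)=\phi_1(x')$, then $\phi_3(x+y)=\phi_3(x'+y)$ for every $y$. Comparing
the outcomes $(x+y,0)$ and $(x'+y,0)$, we get $\phi_1(x+y)=\phi_1(x'+y)$. Hence
the fibres of $\phi_1$ are the cosets of a subspace. Let $W_S\subseteq G^*$ be its
annihilator.

The spaces $W_S$ increase with $S$. By \eqref{eq:delta} and Lemma
\ref{lem:exact-delta} we have $I(Z_1;Z_2\mid Z_0X_A)=0$, so that
$W_{S_1}\cap W_{S_2}=W_{S_1\cap S_2}$ for every $\xi$. Thus $m_\xi(S)=\dim W_S$
has the form \eqref{eq:intersection} with $K_i=W_{A\setminus i}$. Finally
\[
m(S)=h(Z_{S,100}\mid X_A)=\log p\,\sum_\xi\Pr(X_A=\xi)\,m_\xi(S),
\]
which also shows that each $m_\xi$ is standardized.
\end{proof}

For $f\in\cK(N)$, let $\cM^f$ be the set of disjoint triplets $\tri STC$ with
$\langle f,u_{\tri STC}\rangle=0$. For $f\in\cD$ this is the conditional
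independence model of the variables.

\begin{corollary}
\label{cor:ci}
For $m\in\cK(A)$, the set $\cM^{m\otimes\nu_{p,3}}$ is the conditional
independence model of finite-valued random variables if and only if
$\cM^m=\cM^{m'}$ for a $p$-linear function $m'$.
\end{corollary}

\begin{proof}
Write $\nu=\nu_{p,3}$. We argue as in \cite{kstt} that $m\mapsto m\otimes\nu$
maps $\cK(A)$ isomorphically onto a face of $\cK(AB)$. Let $m\otimes\nu=f_1+f_2$
with $f_i\in\cK(AB)$. For fixed $S$, the function $T\mapsto f_i(ST)$ is
supermodular and vanishes for $|T|\le1$. As $\nu$ is skeletal, it equals
$c_i(S)\nu(T)$. Taking $T=B$ shows that $c_i\in\cK(A)$.

Two functions have the same model exactly when they lie in the relative interior
of the same face. Hence a function in $\cD$ with the model of $m\otimes\nu$ has
the form $m''\otimes\nu$ with $\cM^{m''}=\cM^m$. By Theorem \ref{thm:exact},
$m''$ is a positive combination of $p$-linear functions, and we take their sum as
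$m'$. Conversely, $(\log p)\,m'\otimes\nu$ belongs to $\cD$ and has the required
model.
\end{proof}

\section{Results on almost entropic tensor products}
\label{sec:tensor}

Lemma \ref{lem:group} is not available for limits, so we work with the tensor
structure itself. Let $V$ be a finite-dimensional vector space over $\FF_p$. We
call a polymatroid $\tau$ on $E\times V$ a \emph{$V$-array} if
\begin{enumerate}
\item[(T1)] $e\times T$ determines $(e,v)$ whenever $v$ is in the span of $T$;
\item[(T2)] the sets $E\times v$, $v\in T$, are independent whenever $T$ is
linearly independent.
\end{enumerate}
For independent vectors $u,v$ we then have
\[
\tau(S\times u)=\tau(S\times u\mid E\times(u-v))
=\tau(S\times v\mid E\times(u-v))=\tau(S\times v).
\]
Thus $\sigma(S)=\tau(S\times v)$ is the same polymatroid for all $v\ne0$. We call
it the \emph{column} of $\tau$. It satisfies
\begin{equation}
\label{eq:tensor}
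\tau(S\times T)=\sigma(S)\dim\operatorname{span}T .
\end{equation}
Conversely \eqref{eq:tensor} implies (T1) and (T2). So a $V$-array is a tensor
product of $\sigma$ with the matroid of all vectors of $V$, in the sense of
\cite{lovasz,coupling}.

Let $\cT_p$ be the class of columns of almost entropic $\FF_p^3$-arrays. These
are the polymatroids that have an almost entropic tensor product with the
projective plane over $\FF_p$. On each ground set they form a convex cone, which
is closed since $\tau\le3\sigma(E)$. It contains the rank functions of
arrangements of subspaces over $\FF_p$.

We first show that the plane is as good as any larger space. The proof adds
intersection points of lines, as in Yashfe's proof of Desargues' theorem for
almost entropic polymatroids \cite{yashfe}.

\begin{lemma}
\label{lem:raise}
Every $\sigma\in\cT_p$ is the column of an almost entropic $V$-array for every
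$V\neq0$.
\end{lemma}

\begin{proof}
Smaller spaces are obtained by restriction. Given an almost entropic $V$-array
$\tau$ with $\dim V=t\ge3$, we extend it to a space $\hat V\supset V$ of
dimension $t+1$. Adjoin to $E$ an element $*$ that stands for the whole of $E$.
Let $V'\ne V$ be another hyperplane of $\hat V$ and put $H=V\cap V'$. Adjoin
$E\times V'$ as a copy of $E\times V$ over $E\times H$. Call the vectors in
$V\cup V'$ \emph{old}.

Formula \eqref{eq:tensor} holds for every set $T$ of old vectors. Indeed, by (T1)
we can enlarge $T$, without changing either side, until $T\cap V$ and $T\cap V'$
are subspaces. A basis of $T\cap H$ together with at most one vector from each of
$V\setminus H$ and $V'\setminus H$ is then a basis of the span of $T$. These
vectors determine the others, and their columns are independent.

Call a subspace $L$ \emph{transversal} if $L+H=\hat V$. It is then spanned by the
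set $L^\circ$ of its old vectors. A two-dimensional transversal subspace will be
called a \emph{secant}. Fix $e\in E$, and write $T$ for $e\times T$ and $s$ for
$\sigma(e)$.

\emph{Step 1: the new elements.}
Let $x$ be a vector that is not old. Every $u\in V\setminus H$ spans a secant
with $x$. As $\dim H\ge2$, there are secants $L_1,L_2,L_3$ through $x$ whose sum
has dimension $4$. The sets $L_1^\circ,L_2^\circ,L_3^\circ$ satisfy the hypothesis
of Lemma \ref{lem:triple}. Define $(e,x)$ to be a common information of
$L_1^\circ$ and $L_2^\circ$. It has entropy $s$.

If $L$ is a secant through $x$ not contained in $L_1+L_2$, then
$I(L_1^\circ;L_2^\circ\mid L^\circ)=0$, and $L^\circ$ determines $x$ by
\eqref{eq:double}. This applies to $L_3$. Repeating the argument with $L_1,L_3$
shows that the old vectors of every secant through $x$ determine $x$. A
transversal subspace containing $x$ contains such a secant. Hence, once all new
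elements are added,
\begin{equation}
\label{eq:transversal}
\tau(L)=\tau(L^\circ)=s\dim L\qquad\text{for every transversal }L .
\end{equation}

\emph{Step 2: independence.}
Let $L$ be a transversal hyperplane and $x\notin L$. We claim that $I(x;L)=0$.
This is clear if $x$ is old. Otherwise choose $u\in(L\cap V)\setminus H$, let $P$
be the secant through $x$ and $u$, and let $Q$ be another secant through $x$.
Then
\[
I(x;L)=I(x;u)+I(x;L\mid u)\le I(Q^\circ;u)+I(P^\circ;L^\circ\mid u)=0 .
\]
Now let $T\ne\emptyset$ be linearly independent. The linear forms that are
non-zero at exactly one vector of $T$ span the dual of $\hat V$. So one of them
does not vanish on $H$, and its kernel is a transversal hyperplane. By the claim
and induction, $\tau(T)=s|T|$.

\emph{Step 3: dependence.}
We show by downward induction that $\tau(L)=s\dim L$ for every subspace
$L\not\supseteq H$. For hyperplanes this is \eqref{eq:transversal}. Otherwise $L$
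is a hyperplane in at least three subspaces, at most one of which contains $H$.
Choose two of them, $L'$ and $L''$, which do not. By Step 2,
\[
\tau(L)\le\tau(L')+\tau(L'')-\tau(L'\cup L'')
\le 2s(\dim L+1)-s(\dim L+2)=s\dim L,
\]
and Step 2 also gives the opposite inequality. A subspace of dimension at most
$2$ that contains $H$ equals $H$. So $\tau(L)=s\dim L$ whenever $\dim L\le2$.
With Step 2 this gives (T1) for $|T|\le2$, and hence for all $T$.

Finally, $(*,x)$ determines $(e,x)$, because $*\times L^\circ$ determines $(e,x)$
for every secant $L$ through a new vector $x$. So (T2) follows from Step 2 for
$e=*$.
\end{proof}

\begin{lemma}
\label{lem:derived}
Let $\sigma\in\cT_p$, let $V\neq0$, and let $C$ and $D_i$ $(i\in A)$ be subsets
of $E\times V$. There is a $V$-array $\tau$ with column $\sigma$ such that
$S\mapsto\tau(\bigcup_{i\in S}D_i\mid C)$ belongs to $\cT_p$. In particular
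$\cT_p$ is closed under restriction and conditioning.
\end{lemma}

\begin{proof}
Take an almost entropic $(V\otimes\FF_p^3)$-array with column $\sigma$. For
$v\in\FF_p^3$ write $D\otimes v=\{(e,u\otimes v):(e,u)\in D\}$. Regard
$D_i\otimes v$ as an element $(i,v)$ and condition on all the sets $C\otimes v$.
Property (T1) is inherited. For any basis $v_1,v_2,v_3$, the conditioning set is
equivalent to the union of the three sets $C\otimes v_l$, and the three blocks
$E\times(V\otimes v_l)$ are independent. This gives (T2). It also shows that the
column can be computed in the first block, which we take as $\tau$.
\end{proof}

The next proposition is an almost entropic and iterable version of the theorem of
Padr\'o \cite{padro}.

\begin{proposition}
\label{prop:ci}
Let $\rho\in\cT_p$ and $a,b\subseteq E$. Then $\rho$ has an extension in $\cT_p$
by a common information of $a$ and $b$.
\end{proposition}

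\begin{proof}
Take an almost entropic array with column $\rho$ on $\FF_p^3\oplus\FF_pw$. For
$0\ne v\in\FF_p^3$ put
\[
P=a\times v,\qquad Q=b\times v,\qquad R=(a\times(v+w))\cup(b\times w).
\]
Write $\alpha=\rho(a)$, $\beta=\rho(b)$ and $\omega=\rho(ab)$. By (T1) and (T2),
the values at $P,Q,R$ are $\alpha,\beta,\alpha+\beta$, the values at $PQ,PR,QR$
are $\omega,\alpha+\omega,\beta+\omega$, and the value at $PQR$ is $2\omega$.
Lemma \ref{lem:triple} gives a common information $(z,v)$ of $P$ and $Q$. Let
$(z,0)$ be constant, and restrict the array to $\FF_p^3$.

Property (T2) still holds, since $(z,v)$ is determined by $E\times v$. For
linearly independent $T$, the set $z\times T$ has entropy
$|T|(\alpha+\beta-\omega)$, so it is a common information of $a\times T$ and
$b\times T$. Both of these determine $(z,v)$ for $v$ in the span of $T$, which
proves (T1).
\end{proof}

The class $\cT_p$ also depends on the characteristic. For subspaces, inequalities
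with this feature were found by Blasiak, Kleinberg and Lubetzky \cite{bkl}; see
\cite{skew} for their relation to tensor products.

\begin{proposition}
\label{prop:char}
Let $n\ge2$, and suppose that $p$ does not divide $n-1$. Let $\rho\in\cT_p$ have
ground set $E=a\cup b\cup\{c\}$, where $a=\{a_1,\dots,a_n\}$ and
$b=\{b_1,\dots,b_n\}$. Then
\begin{equation}
\label{eq:char}
\sum_i\rho(a_i)+\rho(b)+\rho(ac)+(n-1)\rho(bc)
\le\rho(a)+\sum_i\bigl(\rho(a_ib_ic)+\rho(a_i(b\setminus b_i))\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Take an array $\tau$ with column $\rho$ on $V=\FF_p^E$, with standard basis
$(v_e)$, and put $D=\{(e,v_e):e\in E\}$. For a set $\Sigma$ of linear forms on
$V$, with common kernel $\Sigma^\perp$, define
\[
\eta(\Sigma)=\tau(D\mid E\times\Sigma^\perp)
=\tau\bigl(D\cup(E\times\Sigma^\perp)\bigr)-\rho(E)\dim\Sigma^\perp .
\]
This is a polymatroid, because $\tau$ is submodular and dimension is modular. It
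depends only on the span of $\Sigma$, and its value on all forms is
$\sum_e\rho(e)$. For a single form $\phi\ne0$, choose $v$ with $\phi(v)=1$. Given
$E\times\ker\phi$, the element $(e,v_e)$ is equivalent to $(e,\phi(v_e)v)$. Hence
\[
\eta(\phi)=\rho(\{e:\phi(v_e)\ne0\}).
\]

Let $y_i,x_i,x$ be the coordinate forms of $a_i,b_i,c$. Let $\Sigma$ consist of
the forms
\[
\phi_i=y_i+x_i-x,\qquad \psi_i=y_i-\sum_{j\ne i}x_j\qquad(1\le i\le n).
\]
The difference $\theta=\phi_i-\psi_i=\sum_jx_j-x$ does not depend on $i$. So
\begin{align*}
\eta(\Sigma)&\le\eta(\theta)+\sum_i\eta(\phi_i,\psi_i\mid\theta)\\
&\le\sum_i\bigl(\rho(a_ib_ic)+\rho(a_i(b\setminus b_i))\bigr)-(n-1)\rho(bc).
\end{align*}
The span of $\Sigma$ also contains
$\omega=\sum_i\psi_i+(n-1)\theta=\sum_iy_i-(n-1)x$, and $\eta(\omega)=\rho(ac)$
by the assumption on $p$. Since $\Sigma$, $x$ and the $x_i$ span all forms,
\begin{align*}
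\sum_e\rho(e)&\le\eta(\Sigma)+\eta(x\mid\omega)
+\eta\bigl(x_1,\dots,x_n\mid\textstyle\sum_jx_j\bigr)\\
&\le\eta(\Sigma)+\bigl(\rho(a)+\rho(c)-\rho(ac)\bigr)
+\Bigl(\sum_i\rho(b_i)-\rho(b)\Bigr).
\end{align*}
The two estimates together give \eqref{eq:char}.
\end{proof}

\section{Products that are limits of multiinformation functions}
\label{sec:limits}

We now prove our main result.

\begin{theorem}
\label{thm:main}
Let $p$ be a prime, $A\ne\emptyset$ and $m\in\cK(A)$. The following are equivalent.
\begin{enumerate}
\item[(1)] $m\otimes\nu\in\cDb$ for every $p$-linear function $\nu$.
\item[(2)] $m\otimes\nu_{p,k}\in\cDb$ for every $k\ge3$.
\item[(3)] $\rho_m\in\cT_p$.
\end{enumerate}
Moreover, if $m\otimes\nu_{p,k}\in\cDb$ for one value $k\ge3$, then there is
$\rho\in\cT_p$ with
\begin{equation}
\label{eq:distance}
|\rho(S)-\rho_m(S)|\le(|A|-1)\,m(A)/k\qquad\text{for all }S\subseteq A .
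\end{equation}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Since $\cT_p$ is closed, \eqref{eq:distance} shows that
(2) implies (3). It remains to prove \eqref{eq:distance} and that (3) implies (1).

\emph{Proof of \eqref{eq:distance}.}
Apply Lemma \ref{lem:extract} to $h=\rho_{m\otimes\nu_{p,k}}$ and condition on
$X_A$. For $0\ne v\in\FF_p^3$, let $([S],v)$ be $Z_{S,j}$, where $j$ is the point
spanned by $v$, and let $([S],0)$ be constant. By parts (3) and (4) of that
lemma, this is an almost entropic array. Thus the polymatroid $\sigma$ in
\eqref{eq:sigma} belongs to $\cT_p$. We now imitate the cokernel construction
that follows \eqref{eq:intersection}.

Let $V=\FF_p^A$ with standard basis $(v_i)$. For $\emptyset\ne R\subseteq A$ put
$v_R=\sum_{i\in R}v_i$ and
\[
w_R=([A],v_R),\qquad z_R=([A\setminus R],v_R),\qquad P_R=\{z_i:i\in R\}.
\]
By Lemma \ref{lem:derived} there is a $V$-array $\tau$ with column $\sigma$ such
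that
\[
\rho(S)=\tau(\{w_i:i\in S\}\mid P_Aw_A)
\]
belongs to $\cT_p$. The element $w_R$ determines its whole column, and $P_R$
determines $z_R$ by (T1). Hence
\[
I(P_R;w_R)=m(A\setminus R)+\Delta_R,\qquad
\text{where }\ \Delta_R=I(P_R;w_R\mid z_R)\ge0 .
\]

We claim that $\Delta_R\le(|R|-1)\varepsilon$. This is clear for $|R|=1$. Let
$i\notin R$ and $R'=Ri$. Given $w_{R'}$, the element $z_i$ is equivalent to
$([A\setminus i],v_R)$. By (T2) and \eqref{eq:sigma},
\[
I(z_Rz_i;w_{R'})=m(A\setminus R)+m(A\setminus i)
-\sigma([A\setminus R][A\setminus i])\le m(A\setminus R')+\varepsilon .
\]
Next, $w_Rw_i$ determines $w_{R'}$, and the column of $v_i$ is independent of
$P_Rw_R$. Therefore
\[
I(P_{R'};w_{R'}\mid z_Rz_i)\le I(P_Rz_i;w_Rw_i\mid z_Rz_i)=\Delta_R .
\]
The two left-hand sides add up to $I(P_{R'};w_{R'})$. Thus
$\Delta_{R'}\le\Delta_R+\varepsilon$, which proves the claim.

Let $S\ne A$ and $R=A\setminus S$. The set $\{w_i:i\in S\}\cup P_Aw_A$ is
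equivalent to $\{w_i:i\in S\}\cup P_Rw_R$, and so its entropy is
\[
|S|\,m(A)+\sum_{i\in R}m(A\setminus i)+m(A)-m(S)-\Delta_R .
\]
With $\Delta_\emptyset=0$ this is also correct for $S=A$. Subtracting the value
at $S=\emptyset$ gives $\rho(S)=\rho_m(S)+\Delta_A-\Delta_{A\setminus S}$, and
\eqref{eq:distance} follows.

\emph{Proof that (3) implies (1).}
First let $\nu$ be the multiinformation of non-zero vectors $u_j$, $j\in B$, of a
space $U$. Write $\rho=\rho_m$. By Lemma \ref{lem:raise} there is an almost
entropic array $\tau$ with column $\rho$ on
\[
V=\FF_p^{A\times B}\oplus\FF_p^B\oplus(\FF_p^A\otimes U).
\]
Denote the standard bases of $\FF_p^{A\times B}$, $\FF_p^B$ and $\FF_p^A$ by
$(e_{ij})$, $(f_j)$ and $(v_i)$, and put $g_{ij}=f_j+v_i\otimes u_j$. Define
\[
X_i=\{(i,e_{ij}):j\in B\},\qquad Y_j=\{(i,e_{ij}+g_{ij}):i\in A\}.
\]
We compute $\tau(X_SY_T)$. By (T2), an element $(i,v)$ contributes exactly
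$\rho(i)$ if $v$ is outside the span of the vectors of the other elements. For
$i\in S$ and $j\in T$, replace $(i,e_{ij}+g_{ij})$ by $(i,g_{ij})$, using (T1).
Each coordinate $e_{ij}$ then occurs in at most one element. Hence
\[
\tau(X_SY_T)=|B|\sum_{i\in S}\rho(i)+|T|\sum_{i\notin S}\rho(i)
+\tau\bigl(\{(i,g_{ij}):i\in S,\ j\in T\}\bigr).
\]
Let $T_0\subseteq T$ index a basis of the span of $(u_j)_{j\in T}$. The space
\[
W_T=\Bigl\{\sum_{j\in T}\lambda_jf_j:\ \sum_{j\in T}\lambda_ju_j=0\Bigr\}
\]
has dimension $\nu(T)=|T|-|T_0|$. For each $i$, the vectors $g_{ij}$, $j\in T$,
have the same span as $W_T$ together with the $g_{ij}$, $j\in T_0$. The vectors
$g_{ij}$ with $i\in S$ and $j\in T_0$ are linearly independent modulo $\FF_p^B$.
So the last term above equals
\[
|T_0|\sum_{i\in S}\rho(i)+\tau(S\times W_T)
=|T|\sum_{i\in S}\rho(i)-m(S)\,\nu(T).
\]
Thus $\tau(X_SY_T)$ is a modular function minus $m(S)\nu(T)$, and
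$m\otimes\nu\in\cDb$.

A general $p$-linear $\nu$ is given by subspaces. Choose a basis of each of them,
apply the preceding construction to the list of all basis vectors, and merge the
$Y_j$ that belong to the same subspace.
\end{proof}

\begin{corollary}
\label{cor:inequalities}
If $m$ satisfies the conditions of Theorem \ref{thm:main}, then $\rho_m$
satisfies every inequality that follows from the polymatroid axioms after
finitely many successive extensions by common informations. For $|A|=5$ it is a
non-negative combination of rank functions of arrangements of subspaces. For
$|A|=4$ the conditions of Theorem \ref{thm:main} are equivalent to the six
instances of Ingleton's inequality.
\end{corollary}

\begin{proof}
The first statement follows from Proposition \ref{prop:ci}. Dougherty, Freiling
and Zeger \cite{dfz} showed that inequalities of this kind define the cone
generated by the rank functions of five subspaces. For four elements, the
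polymatroids satisfying Ingleton's inequalities are generated by rank functions
that are realizable over every sufficiently large field \cite{hrsv}, and these
belong to $\cT_p$.
\end{proof}

The first factor in Example \ref{ex:atoms} is not linear. We now show that two
linear skeletal factors can also fail. Let $q$ be a prime and $n=q+1$. Let $L_q$
be the matroid of the following $2n+1$ vectors of $\FF_q^n$: the standard basis
$b_1,\dots,b_n$, its sum $c$, and $a_i=c-b_i$. These are Lazarson's matroids
(see \cite{oxley}), and $L_2$ is the Fano matroid. Let $\lambda_q$ be the
multiinformation of $L_q$.

\begin{corollary}
\label{cor:characteristic}
Let $p\ne q$ be primes, $n=q+1$ and $k>4n(n+1)(2n+1)$. Then $\lambda_q$ and
$\nu_{p,k}$ are skeletal, and each is proportional to a multiinformation
function. Their product is skeletal, and its ray meets $\cDb$ only at the origin.
\end{corollary}

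\begin{proof}
Both functions come from connected linear matroids, so only the last assertion
needs proof. The vectors $a_i$ span the hyperplane of vectors with coordinate sum
zero, which does not contain $c$. Hence, for the rank function of $L_q$, the two
sides of \eqref{eq:char} are $n^2+2n$ and $n^2+2n-1$. The inequality has $4n+2$
terms, counted with multiplicity, and it holds in $\cT_p$ because $n-1=q$.

If the product were in $\cDb$, then \eqref{eq:distance}, with $|A|=2n+1$ and
$m(A)=n+1$, would give $1\le(4n+2)\cdot2n(n+1)/k$. This contradicts the choice of
$k$. Since $\cDb$ is a cone, no positive multiple of the product lies in it.
\end{proof}

For binary matroids the conditions of Theorem \ref{thm:main} can be decided
completely. They always hold for $p=2$, and for odd $p$ we have the following.

\begin{corollary}
\label{cor:regular}
Let $p$ be an odd prime, and let $m$ be the multiinformation of a binary matroid
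without loops or coloops. Then $m\otimes\nu\in\cDb$ for every $p$-linear $\nu$ if
and only if the matroid is regular.
\end{corollary}

\begin{proof}
A regular matroid is representable over $\FF_p$. By Tutte's theorem \cite{oxley},
a binary matroid that is not regular has the Fano matroid $F_7$ or its dual as a
minor. We have seen that $F_7$ violates \eqref{eq:char} with $n=3$. By Lemma
\ref{lem:derived} it remains to show that $F_7^*\notin\cT_p$.

Suppose otherwise. Represent $F_7^*$ by the vectors $(1,y)$, $0\ne y\in\FF_2^3$,
and fix $x\ne0$. The six elements other than $x$ form three pairs $\{y,y+x\}$.
Any two pairs have rank $3$, and all three have rank $4$. By Proposition
\ref{prop:ci}, adjoin a common information $c$ of two pairs. It has entropy $1$,
and by \eqref{eq:double} each of the three pairs determines it.

Now condition on $x$ and call the result $\rho$. Then $\rho(c)=1$, and the six
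elements form the Fano plane with one point removed. Write the pairs as
$\{a_i,b_i\}$, where $a=\{a_1,a_2,a_3\}$ is a line of this plane. Then
\[
I(c;a)=I(c;a_1)+I(c;a\mid a_1)\le I(a_2b_2;a_1)+I(a_1b_1;a\mid a_1)=0 ,
\]
so $\rho(ac)=3$. Also $\rho(a_ib_ic)=2$ and $\rho(bc)=3$. Thus every term of
\eqref{eq:char} has the same value as for $F_7$, which is a contradiction.
\end{proof}

\begin{remark}
\label{rem:open}
The class $\cT_p$ contains the closed cone generated by the rank functions of
subspaces over $\FF_p$. Theorem \ref{thm:exact} suggests that the two may
coincide, but we have not proved this. One approach would be an approximate
version of Lemma \ref{lem:group}, in which the hypotheses hold only up to errors
that are small relative to the entropies.
\end{remark}

\begin{thebibliography}{99}

\bibitem{studeny}
M.~Studen\'y, \emph{Probabilistic Conditional Independence Structures}
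(Springer, London, 2005).

\bibitem{zy}
Z.~Zhang and R.~W. Yeung, On characterization of entropy function via information
inequalities, \emph{IEEE Trans. Inform. Theory} \textbf{44}, 1440 (1998).

\bibitem{mc}
F.~Mat\'u\v{s} and L.~Csirmaz, Entropy region and convolution,
\emph{IEEE Trans. Inform. Theory} \textbf{62}, 6007 (2016).

\bibitem{kaced}
T.~Kaced, Information inequalities are not closed under polymatroid duality,
\emph{IEEE Trans. Inform. Theory} \textbf{64}, 4379 (2018).

\bibitem{kstt}
T.~Kashimura, T.~Sei, A.~Takemura and K.~Tanaka, Cones of elementary imsets and
supermodular functions: a review and some new results, arXiv:1109.2408 (2011).

\bibitem{ingleton}
A.~W. Ingleton, Representation of matroids, in \emph{Combinatorial Mathematics
and its Applications} (Academic Press, London, 1971), p.~149.

\bibitem{hrsv}
D.~Hammer, A.~Romashchenko, A.~Shen and N.~Vereshchagin, Inequalities for Shannon
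entropy and Kolmogorov complexity, \emph{J. Comput. System Sci.} \textbf{60}, 442
(2000).

\bibitem{dfz}
R.~Dougherty, C.~Freiling and K.~Zeger, Linear rank inequalities on five or more
variables, arXiv:0910.0284 (2009).

\bibitem{lovasz}
L.~Lov\'asz, Flats in matroids and geometric graphs, in \emph{Combinatorial
Surveys} (Academic Press, London, 1977), p.~45.

\bibitem{lasvergnas}
M.~Las Vergnas, On products of matroids, \emph{Discrete Math.} \textbf{36}, 49
(1981).

\bibitem{coupling}
K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, B.~Maga and T.~Schwarcz, Matroid
products via submodular coupling, preprint (2024).

\bibitem{padro}
C.~Padr\'o, Tensor product of polymatroids and common information, preprint
(2025).

\bibitem{skew}
K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, C.~Padr\'o and T.~Schwarcz,
Interaction between skew-representability, tensor products, extension properties,
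and rank inequalities in matroid theory, preprint (2025).

\bibitem{mmrv}
K.~Makarychev, Y.~Makarychev, A.~Romashchenko and N.~Vereshchagin, A new class of
non-Shannon-type inequalities for entropies, \emph{Commun. Inf. Syst.}
\textbf{2}, 147 (2002).

\bibitem{matus}
F.~Mat\'u\v{s}, Matroid representations by partitions, \emph{Discrete Math.}
\textbf{203}, 169 (1999).

\bibitem{yashfe}
G.~Yashfe, On the recognition problem for limits of entropy functions,
arXiv:2509.06302 (2025).

\bibitem{chen}
R.~Chen, Universal linear images of entropy and rank cones, arXiv:2612.24922
(2026).

\bibitem{nguyen}
H.~Q. Nguyen, Semimodular functions and combinatorial geometries,
\emph{Trans. Amer. Math. Soc.} \textbf{238}, 355 (1978).

\bibitem{dfzcopy}
R.~Dougherty, C.~Freiling and K.~Zeger, Non-Shannon information inequalities in
four random variables, arXiv:1104.3602 (2011).

\bibitem{bfp}
M.~Bamiloshin, O.~Farr\`as and C.~Padr\'o, A note on extension properties and
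representations of matroids, preprint (2023).

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, second edn. (Cambridge University Press, 2011).

\bibitem{bkl}
A.~Blasiak, R.~Kleinberg and E.~Lubetzky, Lexicographic products and the power of
non-linear network coding, arXiv:1108.2489 (2011).

\bibitem{oxley}
J.~Oxley, \emph{Matroid Theory}, second edn. (Oxford University Press, 2011).

\end{thebibliography}

\end{document}
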